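# A knot obstruction to Scholtes-type regularization of disjunctive constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** For mathematical programs with orthogonality type constraints (MPOC), Lämmel and Shikhman showed that one stationarity concept governs both the topology of lower level sets and the limits of the Scholtes-type regularization. We determine how far this agreement extends to disjunctive constraints, in terms of the number of functions coupled by a single constraint. By a regularization we mean any outer approximation by $C^2$ inequalities satisfying the Mangasarian–Fromovitz constraint qualification, with variables and objective unchanged. Under linear independence and strict complementarity, the agreement persists up to three functions: a point can be avoided by a local regularization, adapted to its multipliers, if and only if the feasible set admits a descending deformation there. It fails for four functions. For every knot we construct a disjunctive linear program in $\mathbb R^4$ which is homeomorphic to minimizing the norm over a disk. If the knot is nontrivial, every regularization by compact sets has spurious Karush–Kuhn–Tucker points. For the sum of $r$ trefoils, the least eventual number of Karush–Kuhn–Tucker points, provided they are nondegenerate, is exactly $2r+1$. The obstruction lies in the fundamental group of the infeasible set. Its local form also occurs for a constraint on the signs of eleven functions, and three auxiliary variables remove it.

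**Keywords:** orthogonality type constraints, disjunctive constraints, T-stationarity, Morse theory, Scholtes-type regularization, knot group

**MSC-classification:** 90C26, 90C33, 57K10

## 1 Introduction

We study mathematical programs with disjunctive constraints:
$$
\text{MPDC}:\quad \min_x\ f(x)\quad\text{s.t.}\quad x\in M
$$
with
$$
M=\{x\in\mathbb R^n \mid F_m(x)\in D_m,\ m=1,\dots,k\},
$$
where $f$ and $F_m$ are of class $C^2$, and each $D_m\subset\mathbb R^{d_m}$ is a finite union of convex polyhedra. We call $F_m(x)\in D_m$ a *block* of *size* $d_m$. Equalities and inequalities are blocks of size one. An orthogonality type constraint is the block of size two given by $\mathbb T=\{(a,b)\mid ab=0,\ b\ge0\}$.

Lämmel and Shikhman (2021) introduced T-stationarity for MPOC. Under the tailored linear independence constraint qualification (LICQ), they proved that lower level sets can be deformed into one another away from T-stationary points, and that a cell is attached at each nondegenerate one. They also proved that Karush–Kuhn–Tucker (KKT) points of the Scholtes-type regularization can converge only to T-stationary points. They point out that this pattern recurs in other problem classes. For complementarity constraints it follows from Scholtes (2001) and Jongen et al. (2009), see also Shikhman (2024). Later work traces even the Morse indices through the regularization, see Lämmel and Shikhman (2022, 2025, 2026). All of these convergence results concern blocks of size at most two.

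We ask whether the pattern is a general principle. If a point is irrelevant for the topology of the lower level sets, can *some* regularization keep its KKT points away from it? We admit all smooth outer approximations in the original variables, see Definition 1. The answer is as follows.

1. **The principle holds for blocks of size at most three.** Under LICQ and strict complementarity, the avoidable points are exactly the topologically regular ones, see Theorem 1. The regularization we construct is local and depends on the multipliers.

2. **It fails for one block of size four**, and it does so for an open set of objectives, see Theorem 2. The example extends to a compact program whose only topologically critical point is its minimizer. We bound the number of nondegenerate KKT points of its compact regularizations from below by the 3-colorings of a knot. A construction based on the bridge number gives an upper bound. For sums of trefoils the bounds coincide and are arbitrarily large, see Theorems 3 and 4 and Corollary 1.

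3. **It also fails for constraints which, like $\mathbb T$, restrict only signs.** Eleven functions suffice, see Theorem 5. On the other hand, under the same regularity assumptions as in (1), three auxiliary variables restore the local principle for every block size. One is enough for the local example in (2), see Theorem 6.

The reason for the failure is that a regularization without KKT points yields two deformations. One moves the feasible set downwards, and the other moves the *infeasible* set upwards. Morse theory for lower level sets sees only the first.

We are not aware of an earlier example in which every regularization fails in this way. The topological ingredients are classical. Cones over knots were studied by Fox and Milnor (1966). Contractible polyhedra with non-simply connected complement go back to Newman (1948), and they are behind the cellularity criterion of McMillan (1964). Descending links are standard in piecewise linear (PL) Morse theory, see Bestvina and Brady (1997). Morse theory for complements is developed in Goresky and MacPherson (1988).

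Section 2 defines regular and avoidable points and derives necessary conditions. Section 3 treats small blocks, and Section 4 contains the knotted examples. Section 5 deals with sign constraints and auxiliary variables.

We write $e_i$ for the coordinate vectors, $e$ for their sum, $\|\cdot\|$ for the Euclidean norm and $\mathbb B$ for the closed unit ball. Smooth means $C^\infty$, and all knots are tame. A KKT point is nondegenerate if the active gradients are linearly independent, their multipliers are positive, and the Hessian of the Lagrange function is nonsingular on the tangent space. The number of negative eigenvalues of this restricted Hessian is the quadratic index $QI$.

## 2 Regular and avoidable points

**Definition 1 (Regularization).** A regularization of $M$ on an open set $O\subset\mathbb R^n$ is a sequence of sets
$$
M_\ell=\{x\in O\mid g_{\ell,j}(x)\ge0,\ j\in J_\ell\},\qquad \ell\in\mathbb N,
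$$
with $J_\ell$ finite and $g_{\ell,j}\in C^2(O,\mathbb R)$, such that:

- R1: $M\cap O\subset M_\ell$ for all $\ell$;
- R2: every compact subset of $O\setminus M$ misses $M_\ell$ for all large $\ell$;
- R3: the Mangasarian–Fromovitz constraint qualification (MFCQ) holds on $M_\ell$.

The regularized program minimizes $f$ on $M_\ell$. The functions $g_{\ell,j}$ may depend on $f$, and their number is not restricted. Near an MPOC point with LICQ, the Scholtes-type regularization is of this form once the equality constraints have been eliminated by a change of coordinates.

We call $x\in M_\ell$ an *$\varepsilon$-KKT point* if $\|\nabla f(x)-\sum_j\mu_j\nabla g_{\ell,j}(x)\|\le\varepsilon$ for some $\mu_j\ge0$, where the sum runs over the active constraints. The importance of inexact KKT points for regularization methods was shown by Kanzow and Schwartz (2015).

**Definition 2 (Avoidable point).** A point $\bar x\in M$ is avoidable if there are $\varepsilon>0$ and a regularization on a neighborhood of $\bar x$ such that no $M_\ell$ has an $\varepsilon$-KKT point.

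Restrictions and subsequences of regularizations are again regularizations. Hence, if $\bar x$ is unavoidable, every regularization near $\bar x$ has $\varepsilon_\ell$-KKT points $x^\ell\to\bar x$ with $\varepsilon_\ell\to0$.

**Definition 3 (Topologically regular point).** A point $\bar x\in M$ is topologically regular if there are $c,\delta>0$, a neighborhood $V$ of $\bar x$, and a continuous map $\Psi:[0,\delta]\times(M\cap V)\to M$ with
$$
\|\Psi(t,x)-x\|\le t,\qquad f(\Psi(t,x))\le f(x)-ct .
$$
Otherwise, $\bar x$ is topologically critical.

This is positivity of the weak slope of Degiovanni and Marzocchi (1994), cf. Ioffe and Schwartzman (1996). It is the local property from which deformation theorems are derived. Definitions 2 and 3 are invariant under $C^2$ changes of coordinates.

We now pass to a normal form. Near $F_m(\bar x)$ and in suitable affine coordinates, $D_m$ is the product of a linear space and a finite union of polyhedral cones. We discard the components of $F_m$ belonging to the linear factor, and keep the names $F_m,D_m,d_m$ for the rest. *LICQ* holds at $\bar x$ if this can be done so that all remaining components have linearly independent gradients. Taking them as coordinates, as in Lämmel and Shikhman (2021, Lemma 1), we locally have
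$$
x=(z,u)\in\mathbb R^d\times\mathbb R^p,\qquad \bar x=0,\qquad M=D\times\mathbb R^p,\qquad D=D_1\times\dots\times D_k .
$$

Every closed set has a regularization
$$
\{\omega\le c_\ell\}, \tag{1}
$$
where $\omega\ge0$ is smooth and vanishes exactly on that set, and $c_\ell\downarrow0$ are regular values of $\omega$. If $\nabla_uf(0)\ne0$, then (1), applied to $D$, shows that $\bar x$ is avoidable. Moving along $-\nabla_uf(0)$ shows that it is also topologically regular.

It remains to consider *W-stationary* points, where $\nabla_uf(0)=0$. With the multiplier $\xi=\nabla_zf(0)$ and $\tau(z)=-\xi^Tz$, we then have
$$
f(x)=f(0)-\tau(z)+o(\|x\|). \tag{2}
$$
Each $D_m$ is the union of the cones of a finite simplicial fan, and $D$ carries the product fan. *Strict complementarity* (SC) holds if the fans can be chosen so that $\tau$ vanishes on none of their rays. This excludes at most finitely many hyperplanes of multipliers.

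Under SC we scale the generators $w$ of the rays so that $\tau(w)=\pm1$, and call $w$ descending if $\tau(w)=1$. The descending generators of each cone span a simplex in the hyperplane $H=\{\tau=1\}$. These simplices form the *descending complex* $\Delta$. It is the join of the descending complexes $\Delta_m$ of the blocks.

Every $z\in D$ splits uniquely and continuously as $z=z^\uparrow+z^\downarrow$, where $z^\downarrow$ collects the descending generators. Moving $z$ linearly to $z^\downarrow/\tau(z^\downarrow)$ shows:
$$
\{z\in D\mid\tau(z)>0\}\ \text{ and }\ Q\cap D,\ \text{ for convex } Q \text{ with } \Delta\subset Q\subset H,\ \text{ deformation retract onto }\Delta. \tag{3}
$$

**Proposition 1 (Regularity criterion).** Let $\bar x$ be W-stationary with LICQ and SC. Then $\bar x$ is topologically regular if and only if $\Delta$ is contractible.

**Proof.** Let $\kappa:[0,1]\times\Delta\to\Delta$ be a homotopy with $\kappa(0,\cdot)$ constant and $\kappa(t,\cdot)=\mathrm{id}$ for $t\ge1/2$. With $\alpha=-\tau(z^\uparrow)$ and $\beta=\tau(z^\downarrow)$, define $G:D\to D$ by
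$$
G(z)=\begin{cases}(1-1/\alpha)\,z^\uparrow+z^\downarrow,&\alpha\ge1,\\[1mm]
(\beta+1-\alpha)\,\kappa\!\left(\frac{\beta}{\beta+1-\alpha},\frac{z^\downarrow}{\beta}\right),&\alpha<1.\end{cases}
$$
For $\beta=0$ the second argument of $\kappa$ is irrelevant. Since $\Delta$ is compact, $G$ is continuous. We have $\tau(G(z))=\tau(z)+1$. Moreover, $G(z)-z$ is bounded: it equals $-z^\uparrow/\alpha$ for $\alpha\ge1$, it equals $(1-\alpha)z^\downarrow/\beta-z^\uparrow$ for $\alpha<1\le\beta$, and the remaining region is bounded. Hence $\Psi(t,x)=(tG(z/t),u)$ extends continuously to $t=0$. After rescaling $t$, it satisfies Definition 3 near the origin.

Conversely, let $\Psi$ be given, and let $\hat\Delta$ be the compact cone over $\Delta$ with apex $0$. For small $s>0$, let $h(t,z)$ be the $z$-part of $\Psi(st,(sz,0))/s$. By (2), the map $h:[0,1]\times\hat\Delta\to D$ satisfies
$$
h(0,z)=z,\qquad \tau(h(t,z))\ge\tau(z)+ct-o(1), \tag{4}
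$$
uniformly as $s\to0$. Thus $\{z\in D\mid\tau(z)>0\}$ is nonempty. Within this set, the inclusion of $\Delta$ is homotopic to $h(1,\cdot)$, which extends over $\hat\Delta$. By (3), $\Delta$ is contractible. $\square$

**Example 1 (MPOC).** For a block $\mathbb T$ with nonzero multipliers $\varrho_1,\varrho_2$, the complex $\Delta_m$ is one point if $\varrho_2>0$ and two points if $\varrho_2<0$. For an active inequality, it is one point if the multiplier is negative and empty if it is positive. For an equality it is empty. The join is contractible if some factor is a single point, and otherwise it is a sphere or empty. So, under LICQ and SC, the topologically critical points of MPOC are exactly its T-stationary points. $\square$

We turn to the consequences of avoidability.

**Lemma 1 (Descent field).** Let $\varepsilon\ge0$. Suppose that $\|\nabla f\|>\varepsilon$ on $O$ and that $M_\ell$ has no $\varepsilon$-KKT point. Then there is a smooth vector field $v$ on $O$ with $\|v\|\le1$ and $\nabla f^Tv<-\varepsilon$, whose trajectories in $O$ neither leave $M_\ell$ in forward time nor enter it in backward time.

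**Proof.** For $x\in M_\ell$, let $q$ be the projection of $\nabla f(x)$ onto the convex cone generated by the active gradients. The unit vector $w$ in the direction $q-\nabla f(x)$ satisfies $\nabla f(x)^Tw<-\varepsilon$, and $\nabla g_{\ell,j}(x)^Tw\ge0$ for active $j$. By MFCQ, a small change of $w$ makes all these inequalities strict. For $x\notin M_\ell$, take $w=-\nabla f(x)/\|\nabla f(x)\|$.

Each choice remains valid near $x$, and a partition of unity yields $v$. At every point of $M_\ell$, the active constraints strictly increase along $v$. This gives the invariance. $\square$

**Proposition 2 (Necessary conditions).** Let $\bar x$ be W-stationary with LICQ and SC. If $\bar x$ is avoidable, then:

(a) $\bar x$ is topologically regular;

(b) the inclusion of $X_+=\{z\notin D\mid\xi^Tz>0\}$ into $X=\mathbb R^d\setminus D$ is a weak homotopy equivalence.

**Proof.** Since $0\in M_\ell$ is not an $\varepsilon$-KKT point, we may shrink $O$ so that $\|\nabla f\|>\varepsilon$ on it. Let $\phi^\ell_t$ be the flows from Lemma 1. Their speed is at most one, so the trajectories used below stay in $O$ for small $s$, independently of $\ell$.

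(a) For $(t,z)\in[0,1]\times\hat\Delta$, take the $z$-part of $\phi^\ell_{st}(sz,0)/s$. By R1, invariance and R2, its distance from $D$ tends to zero uniformly as $\ell\to\infty$ with $s$ fixed. Compose it with a retraction of a neighborhood of $D$ onto $D$. The result satisfies (4) with $c=\varepsilon$, so $\Delta$ is contractible as before.

(b) Let $S\subset X$ and $S_0\subset S\cap X_+$ be compact, and fix $T>0$ with $\varepsilon T>\max_S\tau$. Given a small $s>0$, choose $\ell$ such that $sS\times\{0\}$ misses $M_\ell$. For $(t,z)\in[0,T]\times S$, let $h(t,z)$ be the $z$-part of $\phi^\ell_{-st}(sz,0)/s$. Backward trajectories do not enter $M_\ell$, so $h$ takes values in $X$ by R1. By (2),
$$
\tau(h(t,z))\le\tau(z)-\varepsilon t+o(1)
$$
uniformly as $s\to0$. Hence $h$ deforms $S$ into $X_+$ and keeps $S_0$ in $X_+$. Therefore every map of a ball into $X$ with boundary in $X_+$ is homotopic, as a map of pairs, to a map into $X_+$. $\square$

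Part (a) is the familiar stability of critical points under approximation. The new restriction is (b).

## 3 Blocks of size at most three

An elementary collapse removes from a simplicial complex a simplex together with a facet that lies in no other simplex. For a cone $D$ with a multiplier $\xi\ne0$ satisfying SC, consider the following condition:

> (C) Every bounded subset of $H$ lies in a compact polyhedron $Q\subset H$ having a triangulation which collapses onto $Q\cap D$.

We first realize collapses by smooth flows. This is the basic step of engulfing, cf. Stallings (1962).

**Lemma 2 (Smooth collapsing).** Let $Q$ be as in (C), let $W\supset Q$ be open in $H$, and let $\eta>0$. There are smooth vector fields $Y_1,\dots,Y_N$ on $H$, compactly supported in $W$ and vanishing on $D\cap H$, and times $T_i>0$, such that following $Y_1,\dots,Y_N$ in turn for these times moves $Q$ into the $\eta$-neighborhood of $D\cap H$.

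**Proof.** Let $Q=Q_0\supset\dots\supset Q_N=Q\cap D$ be the collapse. Suppose that step $i$ removes the simplex $\sigma$ and its facet $\sigma'$. Let $w$ be the vector from the barycenter of $\sigma'$ to the opposite vertex of $\sigma$. On $\sigma$, let $\mu$ be the minimum of the barycentric coordinates belonging to the vertices of $\sigma'$. Then $\sigma\cap(Q_i\cup D)=\{\mu=0\}$.

Choose a smooth $\chi\ge0$, compactly supported in $W$, which vanishes on $Q_i\cup(D\cap H)$ and is positive on the rest of $\sigma$. Put $Y_i=\chi w$. Its trajectories in $\sigma$ stay in $\sigma$, and $\mu$ decreases along them at the rate $\chi/\dim\sigma$. Since $\chi$ is bounded away from zero on $\{\mu\ge\delta\}$ for each $\delta>0$, $\mu$ tends to zero uniformly.

So the flow of $Y_i$ eventually moves $Q_{i-1}$ into any prescribed neighborhood of $Q_i$. It remains to choose $T_N,T_{N-1},\dots,T_1$ in this order. $\square$

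**Proposition 3 (Sufficient condition).** Let $\bar x$ be W-stationary with LICQ and SC. If one block satisfies (C) with its own multiplier, then $\bar x$ is avoidable.

**Proof.** In Steps 1–3, the symbols $D,d,z,\xi,\tau,H$ refer to this block alone. By scaling $f$ we assume $\|\xi\|=1$.

*Step 1: A tangent field.* Call a smooth vector field tangent if, at each $z$ with $\|z\|>1$, it lies in the span of every cone of the fan containing $z$. By uniqueness of trajectories, those starting in $D$ then stay in $D$ until they meet $\mathbb B$.

For a generator $w$, let $U_w$ be the complement of the union of all cones not containing $w$. These open sets cover $\mathbb R^d\setminus\{0\}$. Take the constant field $w/\tau(w)$ on $U_w$ and the field $-\xi$ on the open unit ball. A partition of unity gives a tangent field $v_0$ with $\tau(v_0)=1$ and $\|v_0\|\le L_0$ for some $L_0$.

*Step 2: Returning trajectories to $D$.* Put $R=1+2L_0$. Choose $Q\supset H\cap R\mathbb B$ as in (C), and a bounded relatively open $W$ with $Q\subset W\subset H$. Let $\chi:H\to[0,1]$ be smooth, compactly supported, and equal to one on $W$. Let $\beta:\mathbb R\to[0,1]$ be smooth, zero on $(-\infty,1]$ and one on $[2,\infty)$.

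Given $\eta>0$, take $Y_i,T_i$ from Lemma 2. Since $\int_2^\infty d\tau/\tau=\infty$, there are smooth functions $\gamma_i\ge0$ with successive disjoint compact supports in $(2,\infty)$ such that
$$
\int\gamma_i=T_i,\qquad \tau\gamma_i(\tau)\sup\|Y_i\|\le1 .
$$
Put $v=v_0$ for $\tau\le1$. For $\tau>1$, write $y=z/\tau$ and put
$$
v=\bigl(1-\beta(\tau)\chi(y)\bigr)v_0+\beta(\tau)\chi(y)\,y+\sum_i\tau\gamma_i(\tau)Y_i(y).
$$
This field is tangent, $\tau(v)=1$, and $\|v\|\le L$ with $L$ *independent of* $\eta$.

Consider a trajectory after it meets $\mathbb B$. It reaches $\tau=1$ within time two, at a point of norm at most $R$. For $1\le\tau\le2$ we have $\tau\dot y=(1-\beta\chi)(v_0-y)$, so $\|y\|\le R$ persists. For $\tau\ge2$ we have $\dot y=\sum_i\gamma_iY_i(y)$. Beyond the supports of the $\gamma_i$, Lemma 2 therefore gives $\operatorname{dist}(z,D)\le\eta\tau\le\eta\|z\|$. Before that, $\|z\|$ is bounded by a constant $b_\eta$.

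Replace $v(z)$ by $v(b_\eta z/\eta)$. Then every point of $\mathbb B$ on a forward trajectory from $D$ has distance at most $\eta$ from $D$.

*Step 3: A defining function.* Put
$$
S_1=D\cap\mathbb B,\qquad S_2=\{z\in\mathbb B\mid\operatorname{dist}(z,D)\ge2\eta\}.
$$
Let $\pi(z)$ be the point at which the trajectory through $z$ meets $\{\tau=0\}$. The map $\pi$ is smooth, because $v$ is bounded and $\tau(v)=1$.

On each trajectory, all points of $S_2$ precede all points of $S_1$. Hence some number strictly separates their $\tau$-values. By compactness, the same number works for nearby trajectories. A partition of unity on $\{\tau=0\}$ gives a smooth function $\psi$ such that $g=\tau-\psi\circ\pi$ satisfies
$$
g>0\ \text{ on } S_1,\qquad g<0\ \text{ on } S_2,\qquad \nabla g^Tv=1 .
$$

*Step 4: The regularization.* Let $m$ be the index of our block. Choose $O$ so that $\|z_m\|<1$ and $\|\nabla_{z_m}f-\xi_m\|\le1/(2L)$ on it. Define $M_\ell$ by two inequalities. The first is $g(z_m)\ge0$ with $\eta=1/\ell$. The second is (1) for the product of the other blocks. Then R1–R3 hold.

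The scalar product of any KKT residual with $v(z_m)$, extended by zeros, is at most $-1/2$. So the residual has norm at least $1/(2L)$. $\square$

**Theorem 1 (Small blocks).** Let all blocks have size at most three, and let $\bar x$ be W-stationary with LICQ and SC. Then $\bar x$ is avoidable if and only if it is topologically regular.

**Proof.** One direction is Proposition 2(a). For the other, $\Delta=\Delta_1*\dots*\Delta_k$ is contractible by Proposition 1. By the Künneth formula for joins, some $\Delta_m$ is nonempty and acyclic over $\mathbb Z_2$. We verify (C) for this block, for which $\dim H\le2$.

Let $Q\supset\Delta_m$ be an arbitrarily large cube in $H$, triangulated with $E=Q\cap D_m$ as a subcomplex. By (3), $E$ is acyclic over $\mathbb Z_2$. Perform elementary collapses outside $E$ as long as possible. The remaining complex $Q'$ satisfies $H_*(Q',E;\mathbb Z_2)=0$.

Suppose that $Q'$ has triangles outside $E$. An edge outside $E$ cannot lie in exactly one of them, and by planarity it lies in at most two. Their sum is thus a nonzero relative 2-cycle, which is impossible. So $Q'/E$ is a tree. A leaf different from the point $E$ would allow a further collapse. Hence $Q'=E$, and Proposition 3 applies. $\square$

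## 4 Knotted constraints

Let $K$ be a knot type. Let $C\subset\mathbb R^3$ be the boundary of the square $[-3,3]\times[0,6]\times\{0\}$. Choose a simple polygonal arc $A$ from $-e_1$ to $e_1$, otherwise contained in the open unit ball, such that replacing the segment $[-e_1,e_1]$ of $C$ by $A$ gives a polygon of type $K$. For $0\le s\le1$, let $K_s$ be obtained from $C$ by replacing $[-se_1,se_1]$ by $sA$. As $s\downarrow0$, the knot is pulled tight and disappears.

Let $\theta_s$, $0<s\le1$, be the flow of $-\chi(\|y\|)y$ at time $-\ln s$. Here $\chi\ge0$ is smooth, equals one on $[0,1]$ and vanishes on $[2,\infty)$. Then $\theta_s(K_1)=K_s$ and $\theta_s(C)=C$.

We consider the program
$$
\min\ f(y,a)=a\quad\text{s.t.}\quad (y,a)\in M_K=\{(y,a)\in\mathbb R^3\times[-2,1]\mid y\in S_a\} \tag{5}
$$
with the slices
$$
S_a=\begin{cases}C,&0\le a\le1,\\ K_{-a},&-1\le a\le0,\\ (2+a)K_1,&-2\le a\le-1.\end{cases}
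$$
The set $M_K$ is a finite union of convex polygons. So (5) is an MPDC with one block of size four, given by the identity map, and LICQ holds everywhere. Its lower level sets are as simple as those of a convex program.

**Lemma 3 (Intrinsic structure).** There is a homeomorphism $\Phi$ from the closed planar disk of radius three onto $M_K$ with $f(\Phi(w))=\|w\|-2$. Every feasible point except the minimizer $(0,-2)$ is topologically regular.

**Proof.** Parametrize each $K_s$ by the unit circle, proportionally to arc length, starting at $3e_1$ in a fixed direction. Scale the parametrization of $K_1$ for $a\le-1$. This gives maps $\kappa_a$ onto $S_a$, which are jointly continuous and are injective for $a>-2$. Put $\Phi(\rho w)=(\kappa_{\rho-2}(w),\rho-2)$ for $\|w\|=1$. This is a continuous bijection of compact sets.

On each of the three ranges of $a$, the edges of $S_a$ have fixed directions, while their endpoints and lengths are affine in $a$. Hence $\kappa_a(w)$ is Lipschitz in $a$, uniformly in $w$. Decreasing $a$ with $w$ fixed gives, after rescaling time, the deformation required in Definition 3. $\square$

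Near the origin, $M_K$ agrees with the cone $D_K$ over the closed polygon formed by $A\times\{-1\}$ and the two segments from $(\pm e_1,-1)$ to $e_4$. We shall use that the group of a nontrivial knot is nonabelian, see Rolfsen (1976).

**Theorem 2 (Failure for size four).** Let $K$ be nontrivial. Let $f\in C^2(\mathbb R^4,\mathbb R)$ satisfy $\nabla f(0)^T(y,-1)<0$ for all vertices $y$ of $A$, as the objective in (5) does. Then, for minimizing $f$ on $D_K$, the origin satisfies LICQ and SC and is topologically regular, but it is unavoidable.

**Proof.** Put $\xi=\nabla f(0)$. The assumption for $y=\pm e_1$ gives $\xi_4>0$. So SC holds and $\Delta$ is an arc. By Proposition 1, the origin is topologically regular.

In the half-space $\{\xi^Tz>0\}$, the cone $D_K$ coincides with the plane spanned by $e_1$ and $e_4$. Hence $\pi_1(X_+)=\mathbb Z$.

All slices of $D_K$ with $a\ge0$ equal the $e_1$-axis. So $X=\mathbb R^4\setminus D_K$ deformation retracts onto its part with $a\le0$. This part is a manifold with boundary, and removing the boundary does not change its homotopy type. What remains is, by scaling, the product of an open interval with the slice of $X$ at $a=-1$. That slice is the complement in $S^3=\mathbb R^3\cup\{\infty\}$ of a knot of type $K$. Thus $\pi_1(X)$ is nonabelian, and condition (b) of Proposition 2 fails. $\square$

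Allowing equality constraints in Definition 1 would change nothing here. The rays of $D_K$ span $\mathbb R^4$, so a function vanishing on $D_K$ has zero gradient at the origin and violates MFCQ.

For the compact program (5) we obtain *exact* KKT points, and we can count them. A Fox 3-coloring assigns elements of $\mathbb Z_3$ to the arcs of a knot diagram, such that at each crossing the two under-arcs sum to twice the over-arc. Define $r(K)$ by letting $3^{r(K)+1}$ be the number of these colorings.

We use the Morse theory of Jongen et al. (1997) for smooth programs with constraints of the form $\max_j\gamma_{ij}(x)\ge0$. There, a function $\gamma_{ij}$ is active if both it and its maximum vanish, and LICQ, stationarity and nondegeneracy are defined through the active functions as for KKT points. Suppose that the feasible set between two nonstationary levels is compact, satisfies LICQ, and contains only nondegenerate stationary points, with distinct values. Then the larger lower level set arises, up to homotopy, from the smaller by attaching one cell for each stationary point. Its dimension is the quadratic index plus $\sum_i(n_i-1)$, where the sum runs over the active maxima and $n_i$ counts their active functions.

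**Theorem 3 (Lower bound).** Let $(M_\ell)$ be a regularization of $M_K$ on $\mathbb R^4$ by compact sets, and let $0<\delta<1$. For all large $\ell$ the following holds.

(i) If $K$ is nontrivial, then $M_\ell$ has a KKT point with $|f|<\delta$.

(ii) If all KKT points of $M_\ell$ are nondegenerate, then those with $|f|<\delta$ include at least $r(K)$ with $QI=1$ and at least $r(K)$ with $QI=2$.

**Proof.** For $-1\le a\le1$, put $X^a=\{x\notin M_K\mid a\le f(x)\le1\}$. For $a>0$ we have $X^a=(\mathbb R^3\setminus C)\times[a,1]$. For $a<0$, the inclusion of any slice at a negative level into $X^a$ is a homotopy equivalence. This follows as in Theorem 2, with the product structure now given by $\theta_s$. Thus $X^a\simeq\mathbb R^3\setminus K_1$ for $a<0$.

(i) Choose a finite wedge of loops in the bottom slice of $X^{-\delta/2}$ which generates its fundamental group. For large $\ell$ it misses $M_\ell$. Suppose that $M_\ell$ has no KKT point in $O=\{|f|<\delta\}$, and apply Lemma 1 with $\varepsilon=0$. Since $M_\ell$ is compact, the field can be taken equal to $-e_4$ outside a bounded set. Rescale it so that $\nabla f^Tv=-1$. It remains bounded on $\{|f|\le\delta/2\}$.

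Its backward flow moves the wedge within $X^{-\delta/2}$ into $X^{\delta/2}$, whose fundamental group is $\mathbb Z$. So the knot group is abelian, a contradiction.

(ii) *Step 1: Twisted homology.* We take coefficients in the local system with fiber $\mathbb Z_3$ on which meridians act by $-1$. A Wirtinger relation $x_k=x_ix_jx_i^{-1}$ imposes the condition $c_k=2c_i-c_j$ on the values of a 1-cocycle. Hence the cocycles are the 3-colorings, and the coboundaries are the constant ones.

The twisted Betti numbers of $\mathbb R^3\setminus K_1$ are therefore $h_0=0$ and $h_1=r(K)$. Since $h_3=0$ and the Euler characteristic is one, $h_2=r(K)+1$. For $\mathbb R^3\setminus C$, the same computation gives $h_1=0$ and $h_2=1$. The two local systems match, because a meridian around the far side of the square can be moved vertically. The exact sequence of the pair yields
$$
\dim H_j(X^a,X^b)\ge r(K)\qquad\text{for } j=1,2\ \text{ and }\ a<0<b. \tag{6}
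$$
Choose finitely many relative cycles generating the homology of $(X^{-\delta/2},X^\delta)$. Fix $\ell$ so large that they miss $M_\ell$, and write $g_j=g_{\ell,j}$.

*Step 2: General position.* The KKT points of $M_\ell$ are isolated, and by MFCQ they form a closed set. So they are finitely many. Choose $a\in(-\delta,-\delta/2)$ and $b\in(\delta/2,\delta)$ which are not KKT values. Choose $R$ such that $M_\ell$ and the cycles lie in $\{\|y\|<R\}$.

On the compact cylinder $R\mathbb B\times[-1,1]$, replace the $g_j$ by slightly larger smooth functions which are $C^2$-close to them. By MFCQ and nondegeneracy, this changes neither the number nor the indices of the KKT points with $a\le f\le b$. We may thus assume that all $g_j$ are positive on the part of $M_K$ in the cylinder, while the cycles still miss $M_\ell$. A generic choice also ensures LICQ and distinct KKT values.

*Step 3: Morse theory for the complement.* Consider the program
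$$
\min\ -f(x)\quad\text{s.t.}\quad \max_j\,(-g_j(x))\ge0,\quad R^2-\|y\|^2\ge0,\quad 1-f(x)\ge0 .
$$
Let $Y^a\supset Y^b$ be its lower level sets given by $f\ge a$ and $f\ge b$. By Step 2, $Y^a\subset X^a$ and $Y^b\subset X^b$. The pair $(Y^a,Y^b)$ contains the chosen cycles, so $H_j(Y^a,Y^b)\to H_j(X^a,X^b)$ is onto.

Between these two levels, the stationary points of this program are exactly the KKT points of $M_\ell$, with the same multipliers. The Lagrange function changes its sign. A KKT point with $\nu$ active constraints and quadratic index $QI$ therefore contributes a cell of dimension
$$
(4-\nu-QI)+(\nu-1)=3-QI .
$$
The number of $j$-cells is at least $\dim H_j(Y^a,Y^b)$. The claim follows from (6). $\square$

The matching construction uses the bridge number $\operatorname{br}(K)$.

**Theorem 4 (Upper bound).** There is a regularization of $M_K$ on $\mathbb R^4$ by compact sets, each given by three smooth inequalities with LICQ, which has exactly $2\operatorname{br}(K)-1$ KKT points. All of them are nondegenerate. One is the minimizer, $\operatorname{br}(K)-1$ have $QI=1$, and $\operatorname{br}(K)-1$ have $QI=2$.

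**Proof.** Write $b=\operatorname{br}(K)$. Choose, in this order, a thin smooth solid torus $T$ around $C$, a number $\eta\in(0,1/4)$ with $\eta\mathbb B\subset\operatorname{int}T$, and a thin smooth solid torus $T_1$ around $K_1$ lying in the interior of $T_2=\theta_\eta^{-1}(T)$.

The set $V=S^3\setminus\operatorname{int}T_2$ is a tubular neighborhood of a meridian of $K_1$. The knot exterior $S^3\setminus\operatorname{int}T_1$ arises from $V$ by attaching $b-1$ handles of index one and $b-1$ handles of index two. This is the usual decomposition given by a bridge position. The part of the exterior above a bridge sphere is a thickened wedge of $b$ meridians. The part below is added by $b-1$ thickened disks separating the lower arcs, together with collars.

Consequently, there is a smooth function $\psi$ on $\mathbb R^3$ with regular values $1,2,3$ and
$$
\{\psi\le1\}=T_1,\qquad\{\psi\le2\}=T_2,\qquad\{\psi\le3\}=10\,\mathbb B,
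$$
whose critical points in $\{1<\psi<2\}$ are nondegenerate, namely $b-1$ of index one and $b-1$ of index two.

Choose a smooth function $\alpha$ which equals $3$ for $a\le-2+\eta$, equals $1$ on $[-2+2\eta,-2\eta]$, and equals $2$ for $a\ge-\eta$. On the two remaining intervals we require $\alpha'\ne0$. Let $N$ be the compact set on which
$$
g_1=\alpha(a)-\psi(y),\qquad g_2=1+\eta-a,\qquad g_3=a+2+\eta-\eta\|y\|^2/200
$$
are nonnegative. LICQ holds on $N$, since $1,2,3$ are regular values of $\psi$, and $\alpha'=0$ wherever $g_2$ or $g_3$ is active. We determine the KKT points.

- If only $g_1$ is active, the conditions are $\nabla\psi(y)=0$ and $\alpha'(a)>0$. Their solutions correspond to the critical points of $\psi$ in $\{1<\psi<2\}$. The restricted Hessian is a positive multiple of $\nabla^2\psi(y)$.
- If $g_2$ is active, its multiplier would have to be $-1$.
- If $g_3$ is active, its multiplier is $1$. On $\|y\|=10$ both $\nabla\psi(y)$ and $y$ point outwards, so $g_1$ must be inactive and $y=0$. This is a nondegenerate minimizer.

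It remains to place $N$ around $M_K$. Let $\lambda(a)$ and $s(a)$ be the projections of $2+a$ and $-a$ onto $[\eta,1]$, and put
$$
\Theta(y,a)=\bigl(\lambda(a)\,\theta_{s(a)}(y),\,a\bigr).
$$
The slice of $\Theta^{-1}(M_K)$ is $K_1$ for $-2+\eta\le a\le-\eta$. It lies in $\operatorname{int}T_2$ for larger $a$, and in the interior of $10\,\mathbb B$ for smaller $a$. Hence $\Theta^{-1}(M_K)\subset\operatorname{int}N$.

Conversely, for $a\ge-2\eta$ the slice of $\Theta(N)$ lies in the image of $T$ under a fixed flow preserving $C$, run for time at most $\ln2$. For $a\le-2+2\eta$ it lies in $20\eta\mathbb B$. In between, it is the image of $T_1$. So the choices of $T$, $\eta$ and $T_1$ put $\Theta(N)$ into any prescribed open neighborhood of $M_K$.

Both inclusions survive if $\lambda$ and $s$ are replaced by uniformly close smooth functions with values in $[\eta,1]$. Then $\Theta$ is a diffeomorphism preserving $f$. It therefore preserves LICQ, the KKT points and their indices. $\square$

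**Corollary 1 (Exact count).** Let $K$ be the connected sum of $r$ trefoils. In every regularization of $M_K$ on $\mathbb R^4$ by compact sets with only nondegenerate KKT points, $M_\ell$ has at least $2r+1$ KKT points for all large $\ell$. Some such regularization has exactly $2r+1$.

**Proof.** This knot has $3^{r+1}$ colorings and bridge number $r+1$. Theorem 3 provides $2r$ saddle points, and the global minimizer of $M_\ell$ is a further KKT point. Theorem 4 attains the bound. $\square$

For comparison, (5) has exactly one topologically critical point, whatever $K$ is. By Theorems 3(i) and 4, it admits a compact regularization with a single KKT point if and only if $K$ is trivial.

## 5 Sign constraints and auxiliary variables

Membership in $\mathbb T$ depends only on signs, whereas $D_K$ is not aligned with the coordinates. The obstruction nevertheless occurs for unions of orthants. We use the 2-skeleton of the Poincaré dodecahedral space, cf. Floyd and Richardson (1959) and Lutz (2002).

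Take the complete graph on $\{1,\dots,5\}$ and its six pentagons
$$
12345,\quad12453,\quad12534,\quad13254,\quad13425,\quad14235 .
$$
Cone each pentagon from a new vertex. This gives a two-dimensional simplicial complex $P$ on eleven vertices. We include the empty set among its faces and put
$$
D_P=\bigl\{z\in\mathbb R^{11}\bigm|\{i\mid z_i\ge0\}\notin P\bigr\}.
$$
This is a union of closed orthants.

**Theorem 5 (Failure for sign constraints).** For minimizing $e^Tz$ on $D_P$, the origin satisfies LICQ and SC and is topologically regular, but it is unavoidable.

**Proof.** Use the edges at vertex $1$ as a spanning tree of the complete graph, and denote the oriented edges $34,45,53$ by $a,b,c$. The first three pentagons express the edges $32,42,52$ as $ab,bc,ca$. The other three give
$$
\pi_1(P)=\langle a,b,c\mid ab=bca,\ ca=abc,\ bc=cab\rangle .
$$
The abelianization is trivial and the Euler characteristic is one, so $P$ is acyclic. The permutations $a=(12345)$, $b=(12453)$, $c=(14523)$, composed from left to right, satisfy the relations. Hence $\pi_1(P)\ne1$.

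SC holds for the fan of orthant faces, and the descending generators are the vectors $-e_i$. A set of indices is a face of $\Delta$ exactly when its complement is not in $P$. Thus $\Delta$ is the Alexander dual of $P$, and it is acyclic. It contains all sets of at most seven indices, so it is simply connected. Therefore $\Delta$ is contractible, and Proposition 1 shows that the origin is topologically regular.

The set $X=\mathbb R^{11}\setminus D_P$ is star-shaped with respect to $-e$. Realize $P$ in the standard simplex. The map $q\mapsto q-e/22$ sends $P$ into $X_+$. Taking the positive part and normalizing its sum to one sends $X_+$ into $P$. The composition maps each face into itself, so it is homotopic to the identity. Hence $X_+$ contains a loop which is not contractible in $X_+$, and condition (b) of Proposition 2 fails. $\square$

Finally, we show that keeping the original variables is essential for the local obstruction.

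**Theorem 6 (Auxiliary variables).** Let $\bar x$ be W-stationary with LICQ and SC, for arbitrary block sizes. Let $q=3$, or let $q=1$ and $d\le4$. Then $(\bar x,0)$ is avoidable for minimizing $f(x)$ on $M\times\{0\}\subset\mathbb R^{n+q}$ if and only if $\bar x$ is topologically regular.

**Proof.** The descending complex is unchanged, so necessity follows from Propositions 1 and 2. For sufficiency, we regard $D\times\{0\}$ as a single block and verify (C).

Let $Q\supset\Delta$ be a large cube in $H$, and let $I=[-R,R]$ with $R$ large. By (3), $E=Q\cap D$ is contractible. A regular neighborhood $N$ of $E$ in $Q$ is a compact contractible PL manifold of dimension $d-1$, and it collapses onto $E$. For this and the PL results below, see Hudson (1969) and Rourke and Sanderson (1972).

We claim that $N\times I^{q-1}$ is a PL ball. If $d\le4$, then $N$ itself is a ball. This is clear for $d\le3$. For $d=4$ its boundary is a 2-sphere, and a PL 2-sphere in $\mathbb R^3$ bounds a PL ball by Alexander's theorem. If $d\ge5$, then $N\times I^2$ is contractible and has dimension at least six. Its boundary is the double of $N\times I$, which is simply connected by van Kampen's theorem. By the PL h-cobordism theorem, such a manifold is a ball.

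A PL ball collapses onto every PL ball of one dimension less in its boundary. This gives the middle step of
$$
Q\times I^q\ \searrow\ Q\times I^{q-1}\times[0,R]\ \searrow\ N\times I^{q-1}\times\{0\}\ \searrow\ E\times\{0\}.
$$
A polyhedral collapse is simplicial in a suitable triangulation. So (C) holds, and Proposition 3 applies. $\square$

We do not claim that the numbers eleven and three in Theorems 5 and 6 are optimal. Nor does Theorem 1 provide one scheme which serves all objectives, as the Scholtes-type regularization does for MPOC. The threshold on the block size is sharp, however, and so is the count in Corollary 1. From size four on, the stationarity concept dictated by the lower level sets need not describe the limits of any regularization in the sense of Definition 1.
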